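# Federated Learning under One-Sided Smoothness: Tight Round Complexity by Storing and Differencing Local Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) trains one model on heterogeneous clients, few of which are reachable in any round. The convergence theorem of FedDeper is stated for losses whose curvature is at most $\beta$. However, its proof also needs the curvature to be bounded below, as do the heterogeneity-free rates of SCAFFOLD and its successors. We treat the two bounds separately and determine the optimal number of rounds. Suppose that the curvature lies in $[-\ell,\beta]$, where $\beta\le\ell\le\infty$. We show that, for small $\epsilon$, reaching $\mathbb E\|\nabla f\|^2\le\epsilon^2$ takes

$$\Theta\left(\frac{\beta\Gamma}{\epsilon^2}\Big(1+\frac{\varsigma^2}{m\tau\epsilon^2}+\frac{\min\{N,\sqrt{N\ell/\beta}\}}{m}\Big)\right)$$

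rounds. Here $\Gamma$ is the initial gap, $\varsigma^2$ is the gradient variance, $m$ of $n$ clients take part in a round, $\tau$ measures local work, and $N=\min\{n,B^2-1+G^2/\epsilon^2\}$ for $(G,B)$-dissimilar clients with $G>0$. The upper bound needs neither Lipschitz gradients nor bounded dissimilarity. The lower bound holds for all randomized first-order methods.

**Index Terms:** Federated learning, one-sided smoothness, statistical heterogeneity, convergence analysis, lower bounds

## I. Introduction

Data collected on edge devices often cannot be moved to a central site. FL therefore leaves the data in place and exchanges models, which makes the number of communication rounds a principal cost.

FedAvg [1] reduces this cost through local computation, but faces two obstacles: (i) only some clients are available in a round, and (ii) different clients have different losses. Zhou, Li, Tang and Wang [2] proposed FedDeper to address both. They proved a $K^{-1/2}$ rate after $K$ rounds, with a leading term that grows with the dissimilarity. SCAFFOLD [3] removes that dependence by control variates, and SCAFFOLD-M [4] improves its participation factor to $1+n^{2/3}/m$. The factor $1+\sqrt n/m$ is known with smooth individual samples [4] or exact gradients [5]. It corresponds to the finite-sum rate of SPIDER and PAGE [6], [7], which Peng, Tang and Jia [8] recently proved optimal for individually smooth components. Patel et al. [9] gave federated lower bounds for zero-respecting methods.

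All these analyses use Lipschitz gradients. For centralized finite sums, [10], [11] distinguish upper from lower curvature, and [12] studies variance reduction for difference-of-convex objectives. These works still require finite smoothness constants.

*The smoothness assumption written in [2] is only an upper bound on curvature.* The proof there uses $\|\nabla f_i(x)-\nabla f_i(y)\|\le\beta\|x-y\|$, which does not follow, since every concave function satisfies the upper bound. The distinction matters in applications. A soft minimum of $\beta$-smooth losses, as in mixture models, has upper curvature $\beta$ at every temperature, while its lower curvature can be unbounded. The Moreau envelopes used for personalization [13] also have an upper bound for free. We therefore ask what each side of the curvature costs. Our contributions are as follows.

- We prove a heterogeneity-free rate under the one-sided assumption exactly as written in [2].
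- For lower curvature $-\ell$, we show that the cost of client sampling is governed by the geometric mean $\sqrt{\beta\ell}$ until it saturates. The cost of gradient noise depends on $\beta$ alone. The federated bounds above pay $\max\{\beta,\ell\}$ for both.
- We prove a lower bound that matches in all parameters, including both dissimilarity constants.

Section II describes the setting and Section III the method. Section IV states the theorems, Section V compares them with earlier guarantees, and Section VI concludes. Proofs are in the appendices.

## II. Preliminaries and Backgrounds

There are $n\ge2$ clients with differentiable losses $f_i:\mathbb R^d\to\mathbb R$. The objective is

$$f(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad f(x^0)-\inf f\le\Gamma .$$

A round has three parts.

1. *Broadcasting.* A uniformly random set of $m$ clients is selected, independently of everything else. The server sends them a message.
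2. *Local update.* Each selected client makes at most $2\tau$ stochastic gradient calls. This is the budget of FedDeper, which takes $\tau$ steps on each of two models.
3. *Aggregation.* The selected clients upload their results.

We write $p=m/n$ and call the sequence of selected sets the *schedule*. The goal is an output $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$.

The lower bound covers any algorithm in which a client's query depends on a shared random seed, the schedule, all answers received by anyone in earlier rounds, and the client's own answers in the current round. The output may depend on all answers. Messages and memory are unrestricted.

Control variates normally work because an old gradient stays close to the current one. This fails without a lower curvature bound: an arbitrarily short step can change a client's gradient by an arbitrary amount.

## III. Federated Learning by Storing and Differencing

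Define the *local model* of client $i$ and its estimate from $\tau$ fresh stochastic gradients:

$$u_i(x)=x-\frac1\beta\nabla f_i(x),\qquad \hat u_i(x)=x-\frac1{\beta\tau}\sum_{k=1}^{\tau}g_i^{(k)}(x).$$

The mean $u(x)$ of the $u_i(x)$ is a gradient step on $f$. A *phase* is a run of rounds in which the server broadcasts the same points. We write $\operatorname{avg}$ for the mean over all uploads in a phase.

### A. Storing Local Models as Upper Bounds

The server may keep a table $c_1,\dots,c_n$ with mean $\bar c$. To *refresh* after a phase at $x$, it replaces the entry of each client heard in that phase by the mean of that client's uploads $\hat u_i(x)$.

The point $u_i(y)$ minimizes a quadratic that lies above $f_i$ and touches it at $y$. This quadratic remains an upper bound however stale it becomes. Moving to $\bar c$ is thus a noisy form of Mairal's MISO [14]; see [15] for another federated use of majorization. We show that a random refresh controls the true gradient norm without any lower curvature bound.

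### B. Differencing Local Models on Dyadic Scales

For moderate $\ell$, it is cheaper to estimate $u$ accurately once every $E=2^J$ steps and to estimate differences in between. The accurate estimate can use the table as a SAGA control variate [16]. The differences follow a binary tree. Nested reference points are due to SNVRG [17], and a tree was used for private optimization in [18].

The step size is $1/\beta$ for every $\ell$. Negative curvature makes the differences noisier, but it also decreases $f$ by more than the usual descent bound records. This extra decrease pays for the noise.

### C. Procedure and Further Discussion

**Algorithm 1** has three variants: Store, Diff, and Diff+Store.

1. *Start-up.* In Diff, fix $c_i=0$ throughout. In the other variants, run a phase of $R_{\rm in}$ rounds at $x^0$ and refresh. If some client was not heard, return $x^0$.
2. *Store.* For $t=1,\dots,T$, set $x^t=\bar c$, run a phase of $R$ rounds at $x^t$, and refresh. Return a uniformly random one of $x^1,\dots,x^T$.
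3. *Diff and Diff+Store.* For $t=0,\dots,T-1$, do the following.
   - If $E$ divides $t$, call $t$ an *anchor*, of level $J$. Run $R_J$ rounds and set $x^{t+1}=\bar c+\operatorname{avg}[\hat u_i(x^t)-c_i]$. In Diff+Store, refresh afterwards.
   - Otherwise, let $2^j$ be the largest power of two dividing $t$. Call $j$ the level of $t$ and put $t'=t-2^j$. Run $R_j$ rounds and set $x^{t+1}=x^{t'+1}+\operatorname{avg}[\hat u_i(x^t)-\hat u_i(x^{t'})]$.

   Return a uniformly random one of $x^0,\dots,x^{T-1}$.

In each round, a selected client receives at most two vectors and uploads one. Clients keep no state. The table, when used, occupies $n$ vectors at the server.

## IV. Convergence Analysis

The first three assumptions are those of [2], except that we allow $G=\infty$.

**Assumption 1** (upper curvature). For all $i,x,y$,
$$f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\tfrac\beta2\|y-x\|^2 .$$

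**Assumption 2** (noise). Every call uses fresh randomness, with $\mathbb Eg_i(x)=\nabla f_i(x)$ and $\mathbb E\|g_i(x)-\nabla f_i(x)\|^2\le\varsigma^2$.

**Assumption 3** (dissimilarity). For some $B\ge1$ and $G\in[0,\infty]$, and all $x$,
$$\tfrac1n\textstyle\sum_i\|\nabla f_i(x)\|^2\le B^2\|\nabla f(x)\|^2+G^2 .$$

**Assumption 4** (lower curvature). For some $\ell\in[0,\infty]$ and all $i,x,y$,
$$f_i(y)\ge f_i(x)+\langle\nabla f_i(x),y-x\rangle-\tfrac\ell2\|y-x\|^2 .$$

Assumption 3 is void for $G=\infty$, and Assumption 4 is void for $\ell=\infty$. Put

$$Q=\frac{\beta\Gamma}{\epsilon^2},\qquad \theta=\frac{\varsigma^2}{\tau\epsilon^2},\qquad \kappa=1+\frac\ell\beta,$$

$$H=B^2-1+\frac{G^2}{\epsilon^2},\qquad N=\min\{n,H\},\qquad \Lambda=\min\{N,\sqrt{\kappa N}\},$$

with $\Lambda=N$ when $\kappa=\infty$. Assumption 1 gives $\|\nabla f\|^2\le2\beta(f-\inf f)$, so the problem is trivial for $Q\le1/2$. We assume $Q\ge1$.

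Use Diff if $H\le n$. If $H>n$, use Diff+Store when $\kappa\le n$ and Store when $\kappa>n$. Set $R_{\rm in}=\lceil(n\ln(4nQ)+80\theta)/m\rceil$.

For Store, take $T=\lceil32Q\rceil$ and $R=\lceil(2n+80\theta)/m\rceil$. For the other variants, let $E=2^J$ be the largest power of two not exceeding $\min\{Q,\max\{1,\sqrt{N/\kappa}\}\}$, and take

$$T=E\Big\lceil\frac{8Q}E\Big\rceil,\qquad R_J=1+\Big\lfloor\frac{40(N+\theta)}m\Big\rfloor,\qquad R_j=\Big\lceil\frac{4\kappa4^j(3/2)^{J-j}+40(3/2)^j\theta}m\Big\rceil\quad(j<J).$$

All constants hidden by $O$ and $\Omega$ are universal.

**Theorem 1.** Under Assumptions 1–4, Algorithm 1 returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. Its number of rounds is at most

$$O\left(Q\Big(1+\frac{\theta+\Lambda}{m}\Big)+\frac Nm\ln(2+N)\right).$$

**Corollary 1.** Under Assumptions 1, 2 and 4, for any budget $K\ge C\frac nm\ln(2+n)$ with $C$ a universal constant, one can achieve

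$$\mathbb E\|\nabla f(\hat x)\|^2=O\left(\sqrt{\frac{\beta\Gamma\varsigma^2}{m\tau K}}+\frac{\beta\Gamma}{K}\Big(1+\frac{\min\{n,\sqrt{\kappa n}\}}m\Big)\right).$$

**Remark 1.** With $\ell=\infty$, the corollary uses only the first two assumptions of [2]. Every dissimilarity term of Theorem 1 in [2] disappears, and so do its higher-order noise terms.

**Theorem 2.** There is a universal constant $C$ such that the following holds. Let $\ell\in[\beta,\infty]$, $H\ge C$ and $Q\ge CN/\Lambda$. Suppose that a $K$-round algorithm achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on every instance of Assumptions 1–4, in every dimension. Then

$$K=\Omega\left(Q\Big(1+\frac{\theta+\Lambda}{m}\Big)\right).$$

**Remark 2.** Under these hypotheses, the theorems match once $Q\ge(N/\Lambda)\ln(2+N)$. For fixed $G>0$, they therefore match for all small $\epsilon$. The cost of client sampling has two regimes:

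$$\frac{Q\Lambda}m\asymp\frac{\sqrt{N\beta\ell}\;\Gamma}{m\epsilon^2}\quad(\beta\le\ell\le N\beta),\qquad\qquad \frac{Q\Lambda}m\asymp\frac{N\beta\Gamma}{m\epsilon^2}\quad(\ell\ge N\beta).$$

In particular, suppose that $\ell=\infty$ and $C\le H\le n$. Then no first-order method improves on minibatch SGD by more than a constant, whatever its local steps or control variates.

## V. Performance Evaluation

Our comparison is analytical; we report no experiments. The table lists round guarantees divided by $Q$, omitting constants and start-up costs. Results stated for Lipschitz gradients are applied with the constant $\max\{\beta,\ell\}\asymp\kappa\beta$.

| Method | Requirements | Rounds divided by $Q$ |
|---|---|---|
| FedDeper [2] | $G<\infty$; proof uses $\ell\le\beta$ | at least $(\theta+(1-p)H+n\sqrt{1+H})/m$ |
| Minibatch SGD [19] | $G<\infty$ | $1+(\theta+H)/m$ |
| SCAFFOLD [3] | $\ell<\infty$ | $\kappa(\theta/m+(n/m)^{2/3})$ |
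| SCAFFOLD-M [4] | $\ell<\infty$ | $\kappa(1+(\theta+n^{2/3})/m)$ |
| PAGE [7], RG-SAGA [5] | $\ell<\infty$; exact gradients; some control of selection | $\kappa(1+\sqrt n/m)$ |
| Natasha [11] | centralized ($m=1$); exact gradients; $\kappa\le n^2$; $f$ has curvature $\ge-\beta$ | $n^{2/3}\kappa^{1/3}$ |
| **Theorems 1 and 2** | $\ell=\infty$ and $G=\infty$ allowed | $1+(\theta+\Lambda)/m$ |

The first row describes the bound in [2] at its best admissible step size. The last row is never larger than any other, up to constants. It saves a factor $\kappa$ in the noise term of [3], [4], and at least $\sqrt\kappa$ in the participation term of [5], [7]. The special case $\kappa=O(1)$, $\theta=0$, $m=1$, $G=\infty$ recovers the known finite-sum rate [6]–[8].

## VI. Conclusion

We determined the round complexity of non-convex FL in terms of separate upper and lower curvature bounds, including the case of no lower bound. The guarantee concerns Algorithm 1, tuned with the problem parameters, rather than the FedDeper iteration. We do not claim optimality of the start-up term, or optimality when $\ell<\beta$ or $H<C$.

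## Appendix A. Proof of Lemmas

**Definition 1 (Remainder).** Let $\mathcal R_\varphi(x,w)=\varphi(x+w)-\varphi(x)-\langle\nabla\varphi(x),w\rangle$, taken componentwise for vector-valued maps. Direct substitution gives

$$\mathcal R_{\varphi\circ v}(x,w)=\mathcal R_\varphi\big(v(x),v(x+w)-v(x)\big)+\big\langle\nabla\varphi(v(x)),\mathcal R_v(x,w)\big\rangle.\tag{1}$$

**Definition 2 (Client Variance).** Let $\mathcal V(x)=\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2$. Assumption 3 says that $\mathcal V(x)\le(B^2-1)\|\nabla f(x)\|^2+G^2$.

### 1) Lemmas for the upper bound

Dividing the losses, the oracles, and $\ell,\Gamma,G,\varsigma,\epsilon$ by $\beta$ changes neither the algorithm nor $Q,\theta,\kappa,H$. We therefore take $\beta=1$ in Lemmas 1–4. The noise in $\hat u_i$ then has variance at most $\theta\epsilon^2$.

For the variants with a table, expectations are conditional on every client being heard in the start-up. This event depends only on the start-up schedule. Its complement has probability at most

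$$n(1-p)^{R_{\rm in}}\le\frac1{4Q}.\tag{2}$$

**Lemma 1 (Phase Average).** Let $a_1,\dots,a_n$, with mean $\bar a$, be determined before a phase of $R'$ rounds. Suppose that each selected client contributes $a_i$ plus fresh centered noise of variance at most $v$. Then the phase average has conditional mean $\bar a$ and conditional variance at most

$$\frac1{mR'}\Big(\frac1n\sum_i\|a_i-\bar a\|^2+v\Big).$$

*Proof.* In one round, sampling without replacement contributes $\frac{n-m}{m(n-1)}\le\frac1m$ times the population variance. The noise contributes at most $v/m$. The errors of different rounds are orthogonal. ∎

**Lemma 2 (Progress with Stored Models).** Store satisfies $\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x^t)\|^2\le\epsilon^2/2$.

*Proof.* Number the start-up as phase $0$. After phase $t$, let $y_i$ be the point at which $c_i$ was computed, and define

$$F_t(x)=\frac1n\sum_i\Big[f_i(y_i)+\langle\nabla f_i(y_i),x-y_i\rangle+\tfrac12\|x-y_i\|^2\Big],\qquad \xi^t=\frac1n\sum_i\big(c_i-u_i(y_i)\big).$$

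Put $\Phi_t=\min F_t$. Assumption 1 gives $\Phi_t\ge\inf f$, and $\Phi_0\le F_0(x^0)=f(x^0)$. Also,

$$\nabla F_t(x)=x-\frac1n\sum_iu_i(y_i),\qquad F_t(x)=\Phi_t+\tfrac12\|\nabla F_t(x)\|^2 .$$

In particular, $\nabla F_{t-1}(x^t)=\xi^{t-1}$.

A refresh at $x^t$ replaces upper bounds on $f_i(x^t)$ by exact values. Hence $F_t(x^t)\le F_{t-1}(x^t)$, that is,

$$\|\nabla F_t(x^t)\|^2\le2(\Phi_{t-1}-\Phi_t)+\|\xi^{t-1}\|^2.\tag{3}$$

Each client is refreshed with probability $q=1-(1-p)^R\ge3/4$. Given the past, $\nabla F_t(x^t)$ therefore has mean $q\nabla f(x^t)+(1-q)\xi^{t-1}$. Jensen's inequality and $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$ give

$$\mathbb E\|\nabla F_t(x^t)\|^2\ge\tfrac14\mathbb E\|\nabla f(x^t)\|^2-\tfrac1{16}\mathbb E\|\xi^{t-1}\|^2.\tag{4}$$

It remains to bound $\xi^t$. Let $V_i$ be the number of uploads averaged in $c_i$. Given the whole schedule, $\xi^t$ is a fixed linear combination of martingale differences. Thus

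$$\mathbb E\|\xi^t\|^2\le\frac{\theta\epsilon^2}{n^2}\sum_i\mathbb E[1/V_i].$$

For $V\sim\operatorname{Bin}(R',p)$ we have $\mathbb E[\mathbf 1_{V\ge1}/V]\le2\mathbb E[1/(V+1)]\le2/(R'p)$. Condition on the phase that supplied $c_i$. Then $V_i$ is such a binomial variable, with $R'\in\{R,R_{\rm in}\}$ and $R'\ge R$, conditioned on an event of probability at least $1/2$. That event is either "client $i$ is heard" or "the start-up succeeds". It follows that $\mathbb E[1/V_i]\le4/(Rp)$, so

$$\mathbb E\|\xi^t\|^2\le\frac{4\theta\epsilon^2}{mR}\le\frac{\epsilon^2}{20}.$$

Summing (3) and (4) bounds the required average by $8\Gamma/T+\frac{17}{80}\epsilon^2\le\epsilon^2/2$. ∎

For the other two variants, let $h_i=\frac12\|\cdot\|^2-f_i$, and let $h$ be the mean of the $h_i$. Each $h_i$ is convex, with gradient $u_i$. Define

$$e^t=x^{t+1}-u(x^t),\qquad D_t=\mathcal R_h(x^t,x^{t+1}-x^t)\ge0 .$$

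Let $S,\mathcal D,\mathcal E$ be the sums over $0\le t<T$ of $\mathbb E\|\nabla f(x^t)\|^2$, $\mathbb ED_t$ and $\mathbb E\|e^t\|^2$, respectively.

These sums are finite. If $\kappa<\infty$, the $u_i$ are Lipschitz, so all iterates have finite second moments. If $\kappa=\infty$, the variant is Diff with $E=1$. Finiteness then follows by induction from Lemma 1, Assumption 3, identity (6) below, and $\|\nabla f\|^2\le2(f-\inf f)$.

**Lemma 3 (Descent with a Remainder).** We have $S+2\mathcal D\le2\Gamma+\mathcal E$. If $\kappa<\infty$, then for $s\le t$,

$$\frac1n\sum_i\|u_i(x^t)-u_i(x^s)\|^2\le2\kappa(t-s)\sum_{k=s}^{t-1}D_k.\tag{5}$$

*Proof.* Since $x^{t+1}-x^t=e^t-\nabla f(x^t)$, the definition of $D_t$ gives

$$f(x^{t+1})=f(x^t)-\tfrac12\|\nabla f(x^t)\|^2+\tfrac12\|e^t\|^2-D_t.\tag{6}$$

Summing proves the first claim.

Assumptions 1 and 4 say that $0\le\mathcal R_{h_i}(x,w)\le\frac\kappa2\|w\|^2$. By [20, Theorem 2.1.5], this implies $\|u_i(x+w)-u_i(x)\|^2\le2\kappa\mathcal R_{h_i}(x,w)$. Apply this to each step, average over $i$, and use Cauchy–Schwarz. ∎

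**Lemma 4 (Bounded Tree Error).** Diff and Diff+Store satisfy $\mathcal E\le\frac1{20}S+\frac65\mathcal D+\frac15T\epsilon^2$.

*Proof.* Put $\delta^t=e^t$ at anchors and $\delta^t=e^t-e^{t'}$ otherwise. By Lemma 1, the $\delta^t$ are martingale differences. A step $s$ of level $j$ contributes $\delta^s$ to $e^t$ exactly when $s\le t<s+2^j$. Consequently,

$$\mathcal E=\sum_s2^{\operatorname{level}(s)}\,\mathbb E\|\delta^s\|^2 .$$

*Levels below $J$.* There are $T/2^{j+1}$ steps $s$ of level $j$, and their intervals $[s-2^j,s)$ are disjoint. By Lemma 1 and (5), they contribute at most

$$\frac{2\kappa4^j\mathcal D+T\theta\epsilon^2}{mR_j}\le\frac12\Big(\frac23\Big)^{J-j}\mathcal D+\frac1{40}\Big(\frac23\Big)^jT\epsilon^2 .$$

The sum over $j<J$ is at most $\mathcal D+\frac3{40}T\epsilon^2$.

*Anchors in Diff.* Here $N=H$. Lemma 1 gives $\mathbb E\|\delta^s\|^2\le(\mathbb E\mathcal V(x^s)+\theta\epsilon^2)/(mR_J)$. Note that $\mathcal V(x)$ is also the variance of the $u_i(x)$. For $s\le t<s+E$, inequality (5) therefore yields

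$$\mathcal V(x^s)\le2\mathcal V(x^t)+4\kappa(E-1)\sum_{k=s}^{s+E-1}D_k .$$

The last term is absent when $E=1$. When $E>1$, we have $\kappa E^2\le N$. Sum over $t$ and over anchors, and apply Assumption 3. The anchors contribute at most

$$\frac{2(B^2-1)S+2TG^2+4N\mathcal D+T\theta\epsilon^2}{mR_J}\le\frac S{20}+\frac{\mathcal D}{10}+\frac{T\epsilon^2}{20}.$$

*Anchors in Diff+Store.* Here $N=n$ and $\kappa E^2\le n$. Let $M_s=\frac1n\sum_i\mathbb E\|u_i(x^s)-c_i\|^2$, measured just before the phase at anchor $s$. Then $M_0\le\theta\epsilon^2$.

Each entry is refreshed with probability at least $3/4$. Just after the refresh, the same mean square is therefore at most $M_s/4+\theta\epsilon^2$. By (5),

$$M_{s+E}\le\tfrac12M_s+2\theta\epsilon^2+4\kappa E\sum_{k=s}^{s+E-1}\mathbb ED_k .$$

Summing over anchors gives $\sum_sM_s\le4\theta\epsilon^2T/E+8\kappa E\mathcal D$. Lemma 1 gives $\mathbb E\|\delta^s\|^2\le(M_s+\theta\epsilon^2)/(mR_J)$. The anchors thus contribute at most

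$$\frac{5T\theta\epsilon^2+8n\mathcal D}{mR_J}\le\frac{T\epsilon^2}8+\frac{\mathcal D}5 .$$

Adding the lower levels proves the claim in both cases. ∎

### 2) Lemmas for the lower bound

We use three existing ideas: chains with a radial projection [21], variance confined to the current link [22], and links shared among all components [8]. The new ingredient is to put each client's private coordinates inside a concave function. Switching them on then costs mainly negative curvature.

Below, $C$ denotes a universal constant that may change between occurrences. Fix an even $\nu\in[2,n]$, an integer $T\ge2$, and $A\in[8,8\sqrt\nu]$. Put $a=\nu^{-1/2}$.

**Definition 3 (Hard Function).** Fix smooth functions $\omega$ and $\chi$ on $[0,\infty)$ as follows.

- $\omega$ is nondecreasing, equals the identity on $[0,0.3]$, and is constant on $[0.4,\infty)$.
- $\chi$ is nonincreasing, equals $1$ on $[0,0.1]$, and equals $0$ on $[0.3,\infty)$.

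For $y\in\mathbb R^{T\times\nu}$ with columns $y^j$, define

$$d_t=\sum_j(a-y_{t,j})_+^2,\qquad z_t=\sum_{k\le t}d_k\quad(z_0=0),\qquad \sigma_t=\chi(z_{t-1})-\chi(z_t),$$

$$X_j^2=\sum_t(|y_{t,j}|-a)_+^2,\qquad X^2=\sum_jX_j^2,\qquad W=X^2+\sum_t\omega(d_t).$$

Note that $\sigma\ge0$ and $\sum_t\sigma_t\le1$. On $\mathbb R^T$, let

$$\Psi(v)=\max\{\langle c,v\rangle-\tfrac12\|c\|^2:\ c\ge0,\ \|c\|_1\le1\}.$$

Finally, for $1\le j\le\nu$ and a universal constant $\lambda$ chosen below, set

$$v^0=\sigma-\tfrac12\mathbf 1,\qquad v^j=v^0+\frac{y^j}{aA},\qquad \psi_j=A\big[\Psi(v^0)-\Psi(v^j)\big],\qquad \bar\psi=\frac1\nu\sum_j\psi_j,\qquad \phi=\lambda W+\bar\psi .$$

The function $\Psi$ is convex and $1$-Lipschitz in $\|\cdot\|_\infty$. Its gradient $P$ is the Euclidean projection onto $\{c\ge0,\|c\|_1\le1\}$. Hence $P$ is $1$-Lipschitz, and both $P$ and $\Psi$ depend only on $v_+$. Moreover, $0\le P(v)\le v_+$, and $P(v)=v_+$ when $\|v_+\|_1\le1$.

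**Lemma 5 (Properties of the Hard Function).** For a suitable $\lambda$, the following hold.

**(a)** $\nabla W$ is $C$-Lipschitz, $\|\nabla W\|\le C(\|y\|+\sqrt T)$, $\|\nabla\psi_j\|\le C\sqrt\nu$, and
$$-C(A+\nu/A)\|w\|^2\le\mathcal R_{\psi_j}(y,w)\le CA\|w\|^2 .$$

**(b)** $\phi(0)-\inf\phi\le CT$ and $\langle\nabla\phi(y),y\rangle\ge X^2-CT$.

**(c)** If $z_T>0.1$, then $\|\nabla\phi\|\ge1/30$. At every point,
$$\tfrac1\nu\textstyle\sum_j\|\nabla\psi_j\|^2\le C\nu\min\{1,\|\nabla\phi\|^2\}.$$

**(d)** Let $I$ consist of all entries in rows before $t$, together with at most $\nu/2$ entries of row $t$, one of which is $(t,j)$. On the open set
$$O_I=\{y:\ |y_e|<a/10\text{ for all }e\notin I\},$$
the functions $W$ and $\psi_j$ are unchanged when the entries outside $I$ are set to zero.

*Proof.* **Part (a).** Each $d_t$ and $z_t$ is a squared distance to a convex set. Its gradient is therefore $2$-Lipschitz, with norm twice its square root. Since $\omega'$ and $\chi'$ have compact support, $\omega(d_t)$ and $\chi(z_t)$ have $C$-bounded, $C$-Lipschitz gradients. The claims about $W$ follow because $W$ is a sum over separate rows. We also obtain $|\mathcal R_{\sigma_t}(y,w)|\le C\|w\|^2$ for every $t$.

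Next we show that the vector $\sigma$ is $C$-Lipschitz. Use dots for derivatives in direction $w$, and let $t^*$ be the last index with $z_{t^*}<0.3$. By Cauchy–Schwarz, $\sum_{t\le t^*}|\dot d_t|\le2\|w\|$. For $1\le t\le t^*$,

$$\dot\sigma_t=\big[\chi'(z_{t-1})-\chi'(z_t)\big]\dot z_{t-1}-\chi'(z_t)\dot d_t,\qquad\text{so}\qquad|\dot\sigma_t|\le C\big(d_t\|w\|+|\dot d_t|\big).$$

If $t^*<T$, then $|\dot\sigma_{t^*+1}|\le C\|w\|$, and all later derivatives vanish. Thus $\|\dot\sigma\|_1\le C\|w\|$.

Apply (1) to $\Psi\circ v^j$. Its second term is at most $C\|w\|^2$ in absolute value, because $\|P\|_1\le1$. Its first term lies in $[0,C(1+\nu/A^2)\|w\|^2]$. For $v^0$, the same bounds hold without $\nu/A^2$. This proves the remainder bounds.

Writing $\mathbf e_{t,j}$ for coordinate vectors,

$$\nabla\psi_j=A\,\sigma'(y)^{\top}\big[P(v^0)-P(v^j)\big]-\frac1a\sum_tP_t(v^j)\,\mathbf e_{t,j}.\tag{7}$$

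Its norm is at most $CA+\sqrt\nu\le C\sqrt\nu$.

**Choice of $\lambda$.** If $\sigma_t\le1/4$, then $v_t^0<0$ and $A(v_t^j)_+\le(|y_{t,j}|-a)_+/a$. At most three other indices $t$ exist, and each satisfies $A|v^j_t-v^0_t|\le1+(|y_{t,j}|-a)_+/a$. Therefore

$$A\|P(v^0)-P(v^j)\|\le2+X_j/a .$$

The mean of $X_j/a$ over $j$ is at most $X$. The mean of the last term in (7) has norm at most $1$. Hence

$$\|\nabla\bar\psi\|\le C_1(1+X)\tag{8}$$

for a universal $C_1\ge1$. Set $\lambda=20C_1$.

In each coordinate, the derivatives of $X^2$ and $\sum_t\omega(d_t)$ never have opposite signs. It follows that

$$\|\nabla W\|\ge2X,\qquad\|\nabla W\|^2\ge4\sum_t\omega'(d_t)^2d_t.\tag{9}$$

**Part (b).** We have $\phi(0)=\lambda T\omega(1)$ and $|\psi_j|\le\|y^j\|_\infty/a\le1+X_j/a$. Thus $\phi\ge\lambda X^2-X-1\ge-2$, which bounds the gap.

Since $(a-b)_+b\le a^2/4$ for all real $b$, we have $\langle\nabla W,y\rangle\ge2X^2-CT$. By (8) and $\|y\|\le\sqrt T+X$, we have $|\langle\nabla\bar\psi,y\rangle|\le2C_1(T+X^2)$. Combining these proves the second claim.

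**Part (c).** There are three cases.

*Case 1: $X\ge0.1$, or some $z_t$ lies in $(0.1,0.3)$.* By (9), $\|\nabla W\|\ge0.2$. Then (8) and (9) give

$$\|\nabla\phi\|\ge(\lambda-C_1/2)\|\nabla W\|-C_1\ge1 .$$

Outside Case 1, we have $\sigma'=0$. Therefore $\partial_{t,j}\phi=\lambda\,\partial_{t,j}W-aP_t(v^j)$.

*Case 2: Case 1 fails and $z_T\ge0.3$.* Let $t$ be the first index with $z_t\ge0.3$. Then $d_t\ge0.2$, and $\sigma$ is the $t$-th unit vector.

Let $k$ be the number of $j$ with $y_{t,j}<a$. From $\sqrt{0.2}\le2a\sqrt k+X$ we obtain $k\ge0.03\nu$. At most $\nu X^2\le0.01\nu$ columns have $X_j>a$. So at least $0.02\nu$ columns satisfy both $y_{t,j}<a$ and $\|y^j\|_\infty\le2a$.

In each such column, $v_t^j\in[1/4,3/4]$ and all other entries of $v^j$ are negative. Hence $P_t(v^j)\ge1/4$. Also $\partial_{t,j}W\le0$, so $\partial_{t,j}\phi\le-a/4$. Summing gives $\|\nabla\phi\|^2\ge1/800$.

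In Cases 1 and 2 we have shown $\|\nabla\phi\|\ge1/30$. The second claim of (c) then follows from $\|\nabla\psi_j\|\le C\sqrt\nu$.

*Case 3: $z_T\le0.1$ and $X<0.1$.* Here $\sigma=0$, so $P_t(v^j)\le(|y_{t,j}|-a)_+/(aA)$. By (7),

$$\tfrac1\nu\textstyle\sum_j\|\nabla\psi_j\|^2\le\nu X^2,\qquad\|\nabla\bar\psi\|\le X .$$

By (9), $\|\nabla\phi\|\ge(2\lambda-1)X\ge X$. Together with $X<0.1$, this proves the second claim.

**Part (d).** On $O_I$, every row $k\ge t$ has $d_k>0.9^2/2>0.4$. Thus $\omega(d_k)$ is constant and $\chi(z_k)=0$ for these rows. It follows that $\sigma$ depends only on rows before $t$, and that $\sigma_k=0$ for $k>t$. For $k>t$ we also have $v_k^j<0$, so these entries do not affect $\Psi$. Finally, $X$ ignores entries of magnitude below $a$. ∎

**Definition 4 (Hidden Embedding).** Divide the clients into $\nu$ groups whose sizes differ by at most one. If client $i$ belongs to group $j(i)$, of size $n_{j(i)}$, put

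$$\alpha_i=\frac{n}{\nu n_{j(i)}}\le2,\qquad\phi_i=\lambda W+\alpha_i\psi_{j(i)}.$$

The mean of the $\phi_i$ is $\phi$.

Given an integer $M$, choose $\pi_e\in\{1,\dots,M\}$ for each entry $e=(t,j)$. For $x\in\mathbb R^{T\times\nu\times M}$, let $(\Pi x)_e=x_{e,\pi_e}$.

Fix a smooth, concave, nondecreasing function $\varrho$ with $\varrho(z)=z$ on $[0,2]$ and $\varrho=3$ on $[4,\infty)$. Let $r=C_2(\sqrt T+\sqrt\nu)$, where $C_2$ is a large universal constant. Define $x^0=0$ and

$$\rho(x)=r\varrho\Big(\frac{\|x\|}r\Big)\frac x{\|x\|},\qquad f_i(x)=\phi_i(\Pi\rho(x))+(\|x\|-r)_+^2 .$$

The map $\rho$ is the identity for $\|x\|\le2r$. It is $1$-Lipschitz and satisfies $\|\rho\|\le3r$. Differentiating twice gives $\|\mathcal R_\rho(x,w)\|\le C\|w\|^2/r$, uniformly in the dimension. By concavity, $\rho'(x)x$ is a multiple of $\rho(x)$ with coefficient in $[0,1]$.

**Lemma 6 (Properties of the Embedding).** For a universal $C_3$ and all $M,\pi$,

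$$-C_3(A+\nu/A)\|w\|^2\le\mathcal R_{f_i}(x,w)\le C_3A\|w\|^2,\qquad f(0)-\inf f\le C_3T,$$

$$\mathcal V(x)\le C_3\nu\min\{1,\|\nabla f(x)\|^2\}.$$

Moreover, with $y=\Pi\rho(x)$,

$$\|\nabla f(x)\|\ge\tfrac12\min\{1,\|\nabla\phi(y)\|\}.\tag{10}$$

*Proof.* Lemma 5(a) gives $\|\nabla\phi_i(y)\|\le Cr$. By (1), composition with $\Pi\rho$ adds at most $C\|w\|^2$ to either remainder bound. The same is true of the radial term. The gap bound follows from $f(0)=\phi(0)$ and $\inf f\ge\inf\phi$.

For (10), write $g=\nabla\phi(y)$. If $\|x\|\le2r$, then $y=\Pi x$ and $\nabla f=\Pi^\top g+\mu x$ with $\mu\ge0$. When $\mu=0$ or $\langle g,y\rangle\ge0$, this gives $\|\nabla f\|\ge\|g\|$.

In the remaining case, $\|x\|>r$ and Lemma 5(b) gives $X^2\le CT$. Hence $\|y\|\le r/2\le\|x\|/2$ for large $C_2$, and

$$\|\nabla f\|^2\ge\|g\|^2-\mu\|x\|\|g\|+\mu^2\|x\|^2\ge\tfrac34\|g\|^2 .$$

If $\|x\|>2r$, Lemma 5(b) gives $\langle\nabla f,x\rangle\ge2r\|x\|-CT\ge\|x\|$. So $\|\nabla f\|\ge1$, and (10) holds in every case.

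Finally,

$$\mathcal V(x)\le\frac1n\sum_i\alpha_i^2\|\nabla\psi_{j(i)}(y)\|^2\le\frac2\nu\sum_j\|\nabla\psi_j(y)\|^2 .$$

Now apply Lemma 5(c) and (10). ∎

**Lemma 7 (One Row per Window).** Let $k_0=\lceil\nu/(2m)\rceil$ and $K\le(T-1)k_0$. For every $K$-round algorithm, even one that receives exact values and gradients, there are $M$ and $\pi$ such that $\mathbb E\|\nabla f(\hat x)\|^2\ge1/7200$.

*Proof.* Take $M=\lceil1800r^2\nu(2\tau mK+1)\rceil$, and draw the $\pi_e$ independently and uniformly. Condition on the algorithm's seed and on the schedule. Divide the rounds into consecutive windows of $k_0$ rounds.

For client $i$ in a round of window $t$, let $I$ contain:

- all entries in rows before $t$;
- the entry $(t,j(i))$;
- each entry $(t,j)$ whose group had a selected client in an earlier round of this window.

Row $t$ contributes at most $(k_0-1)m+1\le\nu/2$ entries, so Lemma 5(d) applies. For the output, let $I$ be the first $T-1$ rows. Each such $I$ contains every set used in an earlier round.

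Run a simulation that answers each query using the function obtained from $f_i$ by zeroing the entries of $\Pi\rho(x)$ outside $I$. By induction, every simulated query, and the output, depends on $\pi$ only through $(\pi_e)_{e\in I}$ for its own set $I$.

For any $x$, at most $900r^2\nu$ coordinates of $\rho(x)$ have magnitude $a/10$ or more. By independence of the remaining $\pi_e$, each query or output therefore satisfies

$$\Pr[\Pi\rho(x)\notin O_I]\le900r^2\nu/M .$$

A union bound shows that, with probability at least $1/2$, none of these events occurs. In that case Lemma 5(d) shows, query by query, that the real and simulated runs coincide.

At the output, all entries of the last row are then smaller than $a/10$, so $z_T>0.1$. Lemma 5(c) and (10) give $\|\nabla f(\hat x)\|\ge1/60$. Average over the seed and the schedule, and then fix a suitable $\pi$. ∎

## Appendix B. Proof of Theorems

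**Proof of Theorem 1.** Normalize $\beta=1$ as in Appendix A. We first bound the error. For Diff and Diff+Store, Lemmas 3 and 4 and $T\ge8Q$ give

$$\tfrac{19}{20}S\le2\Gamma+\tfrac15T\epsilon^2\le\tfrac9{20}T\epsilon^2 .$$

Thus $S/T\le\epsilon^2/2$. Lemma 2 gives the same bound for Store. By (2), a failed start-up adds at most $2\Gamma/(4Q)=\epsilon^2/2$.

We now count rounds. Store has $\Lambda=n$ and uses $TR=O(Q(1+(\theta+n)/m))$ rounds after its start-up.

For the other variants, $T\le9Q$. The choice of $E$ gives $QN/E\le2(N+Q\Lambda)$. The anchors therefore use

$$\frac TER_J=O\left(Q+\frac{Q\theta+Q\Lambda+N}m\right)$$

rounds. If $J\ge1$, then $\kappa E\le\sqrt{\kappa N}=\Lambda$, and the lower levels use

$$\sum_{j<J}\frac T{2^{j+1}}R_j\le T\Big(1+\frac{6\kappa E+80\theta}m\Big)=O\left(Q\Big(1+\frac{\theta+\Lambda}m\Big)\right).$$

A start-up is needed only when $N=n$, and then $\Lambda\ge\sqrt n$. Since $\ln Q\le\ln\sqrt n+Q/\sqrt n$, we have

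$$R_{\rm in}=O\Big(1+\frac{\theta+n\ln(2+n)+Q\Lambda}m\Big).$$

Adding these counts completes the proof. ∎

**Proof of Corollary 1.** Take $G=\infty$. Let $\epsilon^2$ be a sufficiently large constant times the expression inside $O(\cdot)$ in the corollary. If $\epsilon^2>\beta\Gamma$, return $x^0$, which satisfies $\|\nabla f(x^0)\|^2\le2\epsilon^2$. Otherwise, Theorem 1 applies and uses at most $K$ rounds. ∎

**Proof of Theorem 2.** Here $\kappa\ge2$. Let $c\le1$ be a sufficiently small universal constant. For an even $\nu$ with $2\le\nu\le\min\{n,cH\}$, set

$$A=8\max\{1,\sqrt{\nu/\kappa}\},\qquad T=\lfloor cQ/A\rfloor,\qquad\gamma=100\epsilon,\qquad b=4C_3A\gamma/\beta .$$

Then $8\le A\le8\sqrt\nu$ and $A\le8N/\Lambda$. The hypothesis on $Q$ ensures $T\ge2$.

Rescale the functions of Definition 4 to $\tilde f_i(x)=\gamma b\,f_i(x/b)$, and give the clients exact oracles. We check the assumptions using Lemma 6.

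*Curvature.* Since $1+\nu/A^2\le\kappa$ and $\kappa\beta\le2\ell$,

$$-\tfrac\ell2\|w\|^2\le-\tfrac\beta4\big(1+\nu/A^2\big)\|w\|^2\le\mathcal R_{\tilde f_i}(x,w)\le\tfrac\beta4\|w\|^2 .$$

*Initial gap.* The gap is at most $\gamma bC_3T=4\cdot10^4C_3^2AT\epsilon^2/\beta$. This is at most $\Gamma$ for small $c$.

*Dissimilarity.* The client variance is at most $C_3\nu\min\{\gamma^2,\|\nabla\tilde f\|^2\}$. Either $B^2-1\ge H/2$ or $G^2\ge H\epsilon^2/2$. In both cases, $\nu\le cH$ gives Assumption 3 for small $c$.

If $K\le(T-1)\lceil\nu/(2m)\rceil$, Lemma 7 supplies an instance with

$$\mathbb E\|\nabla\tilde f(\hat x)\|^2\ge\gamma^2/7200>\epsilon^2 .$$

A successful algorithm therefore has $K>(T-1)\lceil\nu/(2m)\rceil$.

Taking $\nu=2$, which is allowed because $H\ge C$, gives $A=8$ and $K=\Omega(Q)$. Taking the largest admissible $\nu$ gives $\nu\ge cN/2$, and hence

$$K=\Omega\Big(\frac QA\cdot\frac Nm\Big)=\Omega\Big(\frac{Q\Lambda}m\Big).$$

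For the noise term, we use [22, Theorem 3]. It gives universal constants $c',c''>0$ with the following property whenever $\epsilon\le c'\sqrt{\beta\Gamma}$. For every randomized algorithm, there is a function with $\beta$-Lipschitz gradient and gap at most $\Gamma$, together with an unbiased oracle of variance at most $\varsigma^2$, on which reaching $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ requires at least $c''\beta\Gamma\varsigma^2/\epsilon^4$ queries.

Give this function and oracle to every client. Assumptions 1–4 hold because $\ell\ge\beta$ and the clients are identical. A $K$-round algorithm can be simulated with at most $2\tau mK+1$ queries, counting its output. Since $K\ge1$, it follows that $K=\Omega(Q\theta/m)$.

The largest of the three lower bounds is at least their mean, which proves the theorem. ∎
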